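# WORST-CASE OPTIMAL SAMPLERS ARE RACES, AND SHARED GUMBEL SAMPLING IS THE BEST OF THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlated sampling guarantees that two samples disagree with probability at most twice the total variation distance between their distributions. The constant two is optimal, and many samplers achieve it. Is one of them better than all the others? Known optimality results say that shared Gumbel sampling cannot be improved on all inputs at once. We compare it with every optimal competitor, input by input. Take any exact sampler with the optimal guarantee, and any distributions with small atoms whose supports occupy a small part of the alphabet. For all but an exponentially small fraction of labelings, the sampler's agreement lies between that of weighted MinHash and that of shared Gumbel sampling, up to a polynomially small error. With an extra logarithmic factor in the error, Gumbel sampling also minimizes the expected distance between two outputs in every bounded metric. For label-blind samplers of densities, these inequalities are exact. The proof shows that the constant two forces an arbitrary sampler to behave as a race of independent exponential clocks. Counterexamples show that each hypothesis is needed.

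## 1 INTRODUCTION

Several participants hold probability distributions and one random seed. Each must draw an exact sample without communicating, and the samples should coincide as often as possible. The standard guarantee bounds the disagreement of two participants by twice their total variation distance. On large alphabets no smaller constant is possible (Bavarian et al., 2020; Angel & Spinka, 2019). This settles the worst case but does not select a sampler. Weighted MinHash, shared Gumbel sampling and infinitely many other rules meet the same guarantee.

Two kinds of evidence favor Gumbel sampling. It agrees at least as often as weighted MinHash on every pair (Angel & Spinka, 2019; Daliri et al., 2025). It is also Pareto optimal (Moulton & Jiang, 2018), and its agreement on one-label deletions determines its joint law (Anonymous, 2027). The first fact concerns one competitor. The second leaves room for competitors that lose on a few pairs, keep the worst-case guarantee, and win on most other pairs.

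We show that on diffuse inputs there is no such competitor. Every sampler with the optimal guarantee has agreement between that of weighted MinHash and that of Gumbel sampling, for almost every labeling and any fixed number of participants. The two classical constructions are thus the worst and the best members of the class. Gumbel sampling remains best when disagreement is replaced by any bounded metric, such as normalized edit distance or the difference between two scores.

The proof finds a race inside an arbitrary sampler. The constant two leaves almost no room for the output to move between two labels when other labels are replaced. This consistency ranks blocks of labels by a score. Exact marginals then force the scores of equally heavy blocks to have the same law, even after conditioning on the seed. The resulting clocks are exponential and independent across disjoint blocks. Their dependence across participants is still free, and Gumbel sampling is the choice that makes them comonotone.

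The conclusion is specific to the optimal constant. For every $\varepsilon>0$, a sampler with constant $2+\varepsilon$ beats Gumbel sampling by a fixed amount on arbitrarily diffuse pairs, under every labeling. Heavy atoms also permit improvements. That exception disappears when the sampler must be deletion-optimal on unnormalized weights, a setting in which we obtain an exact representation.

## 2 Related work

**Correlated sampling.** The optimal guarantee is attained by MinHash and its weighted forms (Broder, 1997; Kleinberg & Tardos, 2002; Holenstein, 2007; Manasse et al., 2010). Bavarian et al. (2020) and Angel and Spinka (2019) prove matching lower bounds. Both use the $q$-subsets of a $(q+1)$-set, which is also the starting point of Lemma 4. Those results determine the optimal value. We determine the range of behavior of the samplers that attain it.

**Optimality of Gumbel sampling.** Moulton and Jiang (2018) prove that a gain over Gumbel sampling on one pair forces a loss on another. Anonymous (2027) derives the full Gumbel law from deletion optimality and constructs scale-dependent clocks on countable alphabets. Our plan of passing from tight agreement constraints to a race comes from that paper. Our hypothesis is weaker, allows scale-dependent clocks, and does not determine the law. Mirzakhani and Vondrák (2017) prove a related geometric result: Voronoi partitions minimize boundary area among Sperner-admissible partitions of a simplex.

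**Choice representations.** Broder and Mitzenmacher (2001) show that set samplers with exactly Jaccard agreement come from min-wise independent permutations. This is the closest unweighted antecedent of Theorems 3 and 9. Yellott (1977) identifies Gumbel noise within independent random-utility models. We use the feasibility inequality for symmetric auctions (Border, 1991). Our use of the triangle inequality follows the analysis of expansion moves by Boykov et al. (2001).

**Counterfactual coupling.** Shared Gumbel noise defines counterfactuals for decision processes and language models (Oberst & Sontag, 2019; Ravfogel et al., 2025). Lorberbom et al. (2021) learn mechanisms for particular inputs and costs. On diffuse inputs and metric costs, Theorem 1 shows that an improvement must exploit label identities or weaken the worst-case guarantee.

## 3 Problem setup

An *exact sampler* on $[N]$ is a measurable map from a distribution $p$ and a shared seed $\omega$ to a label $F(p)$ with law $p$. For a list $\mathbf p=(p^1,\dots,p^m)$, its agreement is
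$$a_F(\mathbf p)=\mathbb P\big(F(p^1)=\dots=F(p^m)\big).$$
Call $F$ *$\kappa$-optimal* if
$$\mathbb P(F(p)\ne F(q))\le 2d_{\rm TV}(p,q)+\kappa\qquad\text{for all }p,q. \tag{1}$$
This includes every sampler within $\kappa$ of the minimax disagreement $2d_{\rm TV}/(1+d_{\rm TV})$.

Write $|x|$ for total mass and $\wedge,\vee$ for coordinatewise minimum and maximum. Shared Gumbel sampling is $G(x)=\operatorname{argmin}_i E_i/x_i$, with independent unit exponentials $E_i$. Its agreement and the weighted Jaccard index are
$$a_G(\mathbf p)=\sum_{i:\,\min_l p^l_i>0}\Big(\sum_j\max_l\frac{p^l_j}{p^l_i}\Big)^{-1},\qquad J(\mathbf p)=\frac{|\bigwedge_l p^l|}{|\bigvee_l p^l|}. \tag{2}$$
The first formula follows by conditioning on $E_i$ and does not require normalization. A termwise comparison gives $a_G\ge J$. For nonzero weight vectors this says
$$\mathbb P(G(x)\ne G(y))\le \|x-y\|_1/|x\vee y|. \tag{3}$$

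Weighted MinHash $W$ draws a Poisson process of (label, height, time) triples. It returns the label of the earliest point whose height is below that label's probability. The earliest point under $\bigvee_l p^l$ serves everyone with probability $J$. Otherwise some participant ignores it and draws afresh. Hence $J\le a_W\le J+\max_{l,i}p^l_i$.

Both samplers are $0$-optimal. So is every race $\operatorname{argmin}_i T_i(p_i)$ with independent nonincreasing processes satisfying $T_i(w)\sim\operatorname{Exp}(w)$. To see this, raise $p$ and $q$ to $p\vee q$ one coordinate at a time. An increase by $t$ changes the output only if that label takes over, which has probability at most $t$.

A measure is *$\kappa$-diffuse* if its atoms are at most $\kappa$ and its support has at most $\kappa N$ points. For a permutation $\pi$, the relabeled sampler is $F^\pi(p)=\pi^{-1}F(\pi_*p)$. A sampler is *label-blind* if every $F^\pi$ has the same joint laws as $F$.

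## 4 Uniform optimality on diffuse inputs

**Theorem 1 (Uniform optimality).** *For each $m\ge2$ there are $c,C>0$ with the following property. Let $F$ be a $\kappa$-optimal exact sampler on $[N]$. Let $p^1,\dots,p^m$ be $\kappa$-diffuse distributions whose supports have a union of size $n$, and let $d$ be a pseudometric on $[N]$ with values in $[0,1]$. For all but a fraction $4e^{-c/\sqrt\kappa}$ of the permutations $\pi$,*
$$J(\mathbf p)-C\kappa^c\ \le\ a_{F^\pi}(\mathbf p)\ \le\ a_G(\mathbf p)+C\kappa^c, \tag{4}$$
$$\mathbb E\,d\big(F^\pi(p^1),F^\pi(p^2)\big)\ \ge\ \mathbb E\,d\big(G(p^1),G(p^2)\big)-C\kappa^c\log^2 n. \tag{5}$$

The sampler need not be symmetric, and it may be designed with $\mathbf p$ and $d$ in mind. If it is label-blind, the bounds hold for every labeling. The error in (4) has no further dependence on the alphabet or the weights. It vanishes for continuous distributions.

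On $\mathbb R^r$, Gumbel sampling draws a unit-intensity Poisson process $(x_j,t_j)$ on $\mathbb R^r\times\mathbb R_+$ and returns the $x_j$ minimizing $t_j/p(x_j)$ (Maddison et al., 2014; Li & El Gamal, 2018). Label-blindness here means invariance under permuting finitely many congruent dyadic cubes.

**Corollary 2 (Densities).** *Let $F$ be a label-blind, $0$-optimal exact sampler of densities on $\mathbb R^r$. Every finite list of densities satisfies*
$$J(\mathbf p)\le a_F(\mathbf p)\le a_G(\mathbf p).$$
*For all densities $p,q$ and every bounded continuous pseudometric $d$,*
$$\mathbb E\,d(F(p),F(q))\ge \mathbb E\,d(G(p),G(q)).$$

This section proves the two comparisons with $G$, and Section 5 proves the comparison with $J$. The appendices treat concentration over labelings and the continuous limit. Throughout we may assume that $\kappa$ is small, since otherwise a large $C$ makes the claims trivial.

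### 4.1 From random labelings to independent marks

Take an infinite set of *slots*. Give each slot $s$ an independent mark $(L_s,E_s,U_s)$ consisting of a uniform label in $[N]$, a unit exponential and a uniform number in $[0,1]$. Measures on slots have finite support. We write $s\in B$ when $s$ is in the support of $B$, and call measures disjoint when their supports are disjoint.

For a distribution $\mu$ on slots, run $F$ on its pushforward $L_*\mu$. Among the slots carrying the returned label, let $\hat F(\mu)$ minimize $E_s/\mu_s$. Given the labels, this output has law $\mu$. It depends only on $\omega$ and the weights and marks of the slots of $\mu$. Renaming slots therefore preserves joint laws, also conditionally on $\omega$.

If $F$ returns the same label for $\mu$ and $\mu'$, the slots agree unless $\hat F(\mu)$ shares its label with another slot of $\mu'$. Thus
$$\mathbb P(\hat F(\mu)\ne\hat F(\mu'))\le 2d_{\rm TV}(\mu,\mu')+\kappa+\frac{\#\operatorname{supp}\mu'}{N}. \tag{6}$$
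Appendix A shows that it suffices to prove (4) and (5) for $\hat F$. Both rest on the following representation.

**Theorem 3 (Race representation).** *There are absolute constants $C_0$ and $0<c_0\le1/4$ with the following property. Suppose $F$ is $\kappa$-optimal and a $\kappa$-diffuse distribution exists. Every $\kappa$-diffuse measure $B$ with $|B|\le1$ has a clock $T(B)$, determined by $\omega$ and the marks of its slots, such that:*

1. *Given $\omega$, the clock $T(B)$ is exponential with rate $|B|$.*
2. *If $B_1,\dots,B_K$ are disjoint, $\kappa$-diffuse and have total mass one, then $\hat F(\sum_i B_i)$ lies in the piece with the smallest clock, except with probability at most $C_0K\kappa^{c_0}$.*

We set $T(0)=\infty$. Clocks of disjoint measures are independent given $\omega$, because they use different marks.

The proof twice uses an operation that we call *cutting*. Suppose $B$ has atoms at most $\lambda\le h/2$, and put $j=\lfloor|B|/h\rfloor$. List its slots. For each $i\le j$, group those whose running total lies in $((i-1)h,ih]$. Each group has mass within $\lambda$ of $h$. Rescale each group to mass $h$ and discard the remaining slots. This changes $B$ by at most $h+(j+1)\lambda$ in $\ell_1$ and at most doubles its atoms.

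### 4.2 From the constant two to heredity

Let $R+B$ and $R+B'$ be distributions with $R,B,B'$ disjoint. They *conflict* if their outputs are different slots of $R$.

**Lemma 4 (Approximate heredity).** *If both distributions are $\lambda$-diffuse, with $\lambda\ge\kappa$, they conflict with probability $O(\lambda^{1/4})$.*

*Proof.* Assume $\lambda$ is small, and put $q=\lceil\lambda^{-3/4}\rceil$ and $h=1/q$. Cut $R,B,B'$ into *grains* of mass $h$. The measures $B$ and $B'$ yield the same number $j$ of grains. Each input has $q$ or $q-1$ grains. In the second case, add the same fresh slot of mass $h$ to both. By (6), this changes each output with probability $O(h+q\lambda)$. Also by (6), two unions of $q$ grains that differ in one grain disagree with probability at most $2h+4\lambda$.

Fix a set $S$ of $q+1$ grains, and let $X_a$ be the output when grain $a$ is omitted. Call $\{a,b\}$ an *exchange* if $X_a\in b$ and $X_b\in a$. Each of these two events has probability $h$ and forces disagreement. Every other disagreement is a conflict. Therefore
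$$\mathbb P(X_a\ne X_b)=2h-\mathbb P(\text{exchange})+\mathbb P(\text{conflict}),$$
and so
$$\mathbb P(\text{conflict})\le\mathbb P(\text{exchange})+4\lambda. \tag{7}$$

The exchanges in $S$ form a matching. If there are $e$ of them, their $2e$ outputs are distinct, so every output differs from at least $2e-1$ others. Taking expectations gives $2\mathbb Ee-1\le q(2h+4\lambda)$. Hence $\mathbb Ee\le3$.

Now replace the grains of $B$ by those of $B'$ one at a time, in independent uniformly random orders. At step $t$, the union $S$ of the two consecutive inputs contains $j+1-t$ grains of $B$ and $t$ grains of $B'$. Given $S$, the replaced pair is uniform among the $t(j+1-t)$ possibilities. The expected number of exchanges along the path is thus at most
$$\sum_{t=1}^j\min\Big\{h,\frac3{t(j+1-t)}\Big\}\le\min\Big\{jh,\frac{12}{\sqrt j}\Big\}=O(h^{1/3}).$$
By (7), some step has a conflict with probability $O(h^{1/3}+q\lambda)$.

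Suppose no step has a conflict and the first output lies in $R$. Grains of $R$ and $B'$ are never removed. At each step the output therefore stays fixed or moves into the inserted grain. The final output is the original slot or a slot of $B'$, so the endpoints do not conflict. Both $h^{1/3}$ and $q\lambda$ are $O(\lambda^{1/4})$. □

### 4.3 From heredity to exponential clocks

Fix an integer $k\ge5$. A *block* is a $2\kappa$-diffuse measure of mass $1/k$. A *contest* is a sum of $k$ disjoint blocks, and its winner is the block containing the output. Any two blocks considered together below are identical or disjoint. By Lemma 4, two contests conflict with probability at most $\beta=O((k\kappa)^{1/4})$.

Call a quantity *negligible* if it is at most $Ck^C\kappa^c$ for absolute constants $c,C>0$. Taking a fixed root or multiplying by a fixed power of $k$ preserves negligibility.

A *reference block* is a fresh copy of one fixed $\kappa$-diffuse distribution, scaled by $1/k$. Let $D=(d_1,\dots,d_{k-1})$ consist of reference blocks. The *score* of a block $b$ is
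$$u(b)=\mathbb P\big(b\text{ wins }(b,D)\mid\omega,\text{ marks of }b\big).$$
Let $V(b)$ be the quantile of $u(b)$ in its conditional law given $\omega$, with atoms spread out using one of the variables $U_s$ of $b$. Given $\omega$, the variable $V(b)$ is uniform on $[0,1]$, and $u(b)$ is a nondecreasing function of it.

**Lemma 5 (Equal masses).** *In every contest, the block with the largest $V$ wins, except with negligible probability.*

*Proof.* **Step 1: the winner has almost the largest score.** Suppose $b_1$ wins a contest $X$ containing $b_2$. Suppose also that $b_2$ wins $(b_2,D)$ and that some $d_j$ wins $(b_1,D)$. Choose $i\in\{1,2\}\setminus\{j\}$ and consider the contest $(b_1,b_2,D\setminus d_i)$.

- If $b_2$ wins it, it conflicts with $X$.
- If $b_1$ wins it, it conflicts with $(b_1,D)$.
- If a block of $D$ wins it, it conflicts with $(b_2,D)$.

Our supposition thus has probability at most $6\beta$. Averaging over the marks of $D$ gives
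$$\mathbb E\big[\mathbf 1\{b_1\text{ wins }X\}\,(u(b_2)-u(b_1))_+\big]\le6\beta.$$
Summing over pairs,
$$\mathbb E\big[\max_{b\in X}u(b)-u(\text{winner})\big]\le6k^2\beta. \tag{8}$$

**Step 2: reference scores are close to $V^{k-1}$.** Let $b,b'$ be reference blocks. Condition on $\omega$ and their marks. Let $x$ be the probability that $b$ wins against $D$ while $b'$ loses against $D$, and define $y$ with the roles reversed.

Take a fresh copy $D'$ of $D$. Then $\mathbb E[xy]$ is the probability that $b$ wins $(b,D)$, some $d_j$ wins $(b',D)$, $b'$ wins $(b',D')$, and some $d'_i$ wins $(b,D')$. For each $(i,j)$, fix a contest containing $b,b',d'_i,d_j$ and further blocks of $D$. Whichever block wins it, there is a conflict with one of the four preceding contests. Hence $\mathbb E[xy]\le4k^2\beta$, and $\mathbb E\min(x,y)$ is negligible.

Both $b$ and $b'$ win against $D$ exactly when they form an exchange among these $k+1$ blocks. Two different exchanges are disjoint and produce a conflict. The expected number of exchanges is therefore at most one plus a negligible term. All $\binom{k+1}2$ pairs are equally likely to be exchanges, so
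$$\mathbb E\min(u(b),u(b'))=\mathbb P(\text{exchange})+\mathbb E\min(x,y)\le\frac2{k(k+1)}+\text{negligible}. \tag{9}$$

Fix $\omega$ and write $u(b)=g(V(b))$ with $g$ nondecreasing. In a contest of reference blocks, the winner can have $V>v$ only if some block does. This is Border's inequality $k\int_v^1g\le1-v^k$, with equality at $v=0$. Consequently
$$\Phi(v)=\int_v^1(s^{k-1}-g(s))\,ds$$
is nonnegative and vanishes at $0$ and $1$. Integration by parts gives
$$\int_0^1(v^{k-1}-g)^2\,dv=\int_0^1\Phi\,d(v^{k-1}-g)\le(k-1)\int_0^1\Phi\,dv,$$
$$\int_0^1\Phi\,dv=\int_0^1(1-v)(g-v^{k-1})\,dv=\tfrac12\mathbb E[\min(u(b),u(b'))\mid\omega]-\frac1{k(k+1)}.$$
By (9), $\mathbb E|u(b)-V(b)^{k-1}|$ is negligible for reference blocks.

**Step 3: near ties are rare.** Let $Y=V^{k-1}$ with $V$ uniform. Let $M$ be independent of $Y$ and at least the maximum of $k-3$ independent copies of $Y$. The density of $Y$ at $z$ is at most $1/z$, and $\mathbb P(M<z)\le\sqrt z$. Splitting at $M=2t^{2/3}$ gives
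$$\mathbb P(|Y-M|\le t)\le4t^{1/3}\qquad(0<t<1). \tag{10}$$

Suppose that, for $b$ and at least $k-3$ other blocks of a contest, the score has negligible $L^1$ distance from $V^{k-1}$. Replace these scores by $V^{k-1}$. The left side of (8) remains negligible. Apply Markov's inequality and (10), with $t$ the square root of that negligible bound. It follows that the events "$b$ wins" and "$b$ has the strictly largest modified score" differ with negligible probability.

**Step 4: all blocks have the reference law.** Let $b$ be any block and put $\Gamma(z)=\mathbb P(u(b)<z\mid\omega)$. For $j=0,1,2$, form a contest from $j$ copies of $b$ and $k-j$ reference blocks. By exactness, a specified reference block wins with probability $1/k$. By Step 3, this is negligibly far from
$$I_j=\mathbb E\int_0^1\Gamma(v^{k-1})^j\,v^{k-1-j}\,dv.$$
The second difference
$$I_2-2I_1+I_0=\mathbb E\int_0^1\big(\Gamma(v^{k-1})-v\big)^2v^{k-3}\,dv$$
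is therefore negligible. Quantile functions and distribution functions have the same $L^1$ distance, so
$$\mathbb E|u(b)-V(b)^{k-1}|=\mathbb E\int_0^1|\Gamma(v^{k-1})-v|\,(k-1)v^{k-2}\,dv.$$
This is negligible by Cauchy–Schwarz. Step 3 now applies to all blocks of any contest. □

*Proof of Theorem 3.* Cut $B$ into $j=\lfloor k|B|\rfloor$ blocks. Put $E(B)=-j\log\max_bV(b)$, with the maximum over those blocks. If $j=0$, use $-\log U_s$ for a fixed slot $s\in B$. Given $\omega$, the variable $E(B)$ is a unit exponential. Define $T(B)=E(B)/|B|$.

Suppose $B_1,\dots,B_K$ yield $j_1,\dots,j_K$ blocks. Complete them to a contest with $j_0\le K$ reference blocks, regarded as an extra piece $B_0$. By (6), this changes the output with probability $O(K/k+k\kappa)$. By Lemma 5, except with negligible probability the winning piece minimizes $E(B_i)/(j_i/k)$.

This is a Gumbel race with weights $j_i/k$. Minimizing $T(B_i)$ over $i\ge1$ is the same race with weights $|B_i|$. By (3), the two differ with probability at most $2K/k$. The total error is $O(K/k)+Ck^C\kappa^c$. Take $k$ to be a sufficiently small power of $1/\kappa$. □

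### 4.4 From exponential clocks to Gumbel optimality

**Lemma 6 (Comonotone clocks are best).** *Let $w^1,\dots,w^m$ be distributions on $[K]$. Suppose $T_{li}\sim\operatorname{Exp}(w^l_i)$ and the columns $(T_{li})_{l\le m}$ are independent over $i$. Put $X_l=\operatorname{argmin}_iT_{li}$. Then*
$$\mathbb P(X_1=\dots=X_m)\le a_G(\mathbf w),\qquad \mathbb E\,d(X_1,X_2)\ge\mathbb E\,d(G(w^1),G(w^2))$$
*for every pseudometric $d$ on $[K]$.*

*Proof.* Assume $K\ge2$. Replace column $i$ by $(E_i/w^l_i)_l$ and condition on the other columns. Let $Y_l\ne i$ be participant $l$'s best other index, and let $A_l$ be the event that $i$ beats it. The replacement preserves each $\mathbb P(A_l)$ and makes these events nested. It therefore maximizes both $\mathbb P(\bigcap_lA_l)$ and $\mathbb P(\bigcap_lA_l^c)$.

The outputs agree exactly when all $A_l$ occur, or none occurs and the $Y_l$ agree. So agreement does not decrease. With the marginals fixed, the coefficient of $\mathbb P(A_1\cap A_2)$ in the expected distance is
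$$d(Y_1,Y_2)-d(Y_1,i)-d(i,Y_2)\le0.$$
So the expected distance does not increase. Replacing all columns in turn produces $G$. □

*Proof of the upper bound in (4).* Put $\sigma=\sum_lp^l$. For an integer $M$, group the slots into $K\le(M+1)^m$ cells according to the values $\lfloor Mp^l_s/\sigma_s\rfloor$. Let $w^l$ record the cell masses of $p^l$. Equal outputs lie in the same cell. Theorem 3 and Lemma 6, the latter applied given $\omega$, yield
$$a_{\hat F}(\mathbf p)\le a_G(\mathbf w)+mC_0K\kappa^{c_0}.$$
For $s$ in cell $S$, define $\tilde p^l_s=\sigma_sw^l_S/\sigma(S)$. These distributions are proportional within each cell, so (2) gives $a_G(\tilde{\mathbf p})=a_G(\mathbf w)$. Also $|\tilde p^l_s-p^l_s|\le\sigma_s/M$, so (3) gives $a_G(\tilde{\mathbf p})\le a_G(\mathbf p)+m^2/M$. Take $M=\lceil\kappa^{-c_0/(m+1)}\rceil$. □

*Proof of (5).* Put $\gamma=\kappa^{c_0/3}$. In $p^1$ and $p^2$, erase the weights below $\gamma/n$, round the others down to powers of $1+\gamma$, and renormalize. The results are $2\kappa$-diffuse, and both expected distances change by $O(\gamma)$. Group the slots into cells by their pair of rounded weights. Since $n\ge1/\kappa$, there are $K=O(\gamma^{-2}\log^2n)$ cells.

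For distinct cells, let $\bar d(S,S')$ be the average of $d$ over $S\times S'$, and set $\bar d(S,S)=0$. Averaging the triangle inequality shows that $\bar d$ is a pseudometric.

Permuting slots within cells fixes both inputs. Conditionally on landing in distinct cells $S,S'$, the two outputs are therefore uniform on $S\times S'$. For $\hat F$, the expected $d$-distance is thus at least the expected $\bar d$-distance between the output cells. For $G$ the two are equal, because outputs in the same cell coincide. Theorem 3, with parameter $2\kappa$, and Lemma 6 compare the cell distances with error $O(K\kappa^{c_0})=O(\gamma\log^2n)$. □

## 5 Monotone clocks and the MinHash bound

The lower bound requires one more consequence of the constant two: increasing the weights of a small winning piece preserves its winning slot. In this section implicit constants depend on $m$. After multiplying $\kappa$ by such a constant, all measures used below are $\kappa$-diffuse. Put $\gamma=\kappa^{c_0/2}$. Each use of Lemma 4, or of Theorem 3 with at most three pieces, then has error $O(\gamma^2)$.

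**Lemma 7 (Approximate monotonicity).** *Let $A\le B$ with $|B|\le\gamma$. Let $B,D,R$ be disjoint and $\kappa$-diffuse, with $|D|=|B|-|A|$ and $|R|=1-|B|$. Put $X=\hat F(A+D+R)$ and $Y=\hat F(B+R)$. Then*
$$\mathbb P(X\in A,\ Y\ne X)=O(\gamma^2). \tag{11}$$
*For $t>0$ and $0<\tau\le1$,*
$$\mathbb P\big(T(A)\le t,\ T(B)>T(A)+\tau\big)=O(e^t\gamma^2/\tau). \tag{12}$$

*Proof.* The inputs have distance $|D|$, so they disagree with probability at most $2|D|+O(\kappa)$. The event in (11) and the events $\{X\in D\}$ and $\{Y\in B,X\in R\}$ are disjoint forms of disagreement. Exactness gives $\mathbb P(X\in D)=|D|$ and
$$\mathbb P(Y\in B,X\in R)\ge|B|-|A|-\mathbb P(Y\in B,X\in D).$$
The probability in (11) is therefore at most $\mathbb P(Y\in B,X\in D)+O(\kappa)$. By Theorem 3, up to $O(\gamma^2)$ this is at most
$$\mathbb P\big(T(B)<T(R),\ T(D)<T(R)\big)\le|B||D|\,\mathbb E\,T(R)^2\le8\gamma^2.$$

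Given the event in (12), there is probability at least $e^{-t}\tau/4$ that $T(D)>T(A)$ and $T(A)<T(R)<T(A)+\tau$. Unless Theorem 3 fails, this forces $X\in A$ and $Y\in R$. Now apply (11). □

*Proof of the lower bound in (4).* Put $A=\bigwedge_lp^l$ and $H=\bigvee_lp^l$. Partition the slots into $K=O(1/\gamma)$ cells of $H$-mass at most $\gamma$. Write $A_i\le B^l_i\le H_i$ for the restrictions of $A,p^l,H$ to cell $i$. Choose $t$ and $\tau$ by $e^{-t}=\tau=\gamma^{1/4}$. Let $\mathcal B$ be the union of three bad events:

1. Some $\hat F(p^l)$ is outside the cell minimizing $T(B^l_i)$.
2. Some pair $(A_i,B^l_i)$ or $(B^l_i,H_i)$ satisfies the event in (12), with $t+1$ in place of $t$.
3. For some $i$ with $T(A_i)\le t$, two outputs are different slots of cell $i$.

The first has probability $O(K\gamma^2)$ and the second has probability $O(Ke^t\gamma^2/\tau)$.

For the third, fix $i$. On fresh slots, take a diffuse measure $Q$ of mass $1-|A_i|$ that has a restriction $R_l$ of mass $1-|B^l_i|$ for each $l$. At most $m+1$ scaled copies of $p^1$ suffice. Given the third event for this $i$, we have $T(A_i)<T(Q)$ with probability at least $e^{-t}$.

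Outside an event of probability $O(\gamma^2)$, this inequality leads to a contradiction. Theorem 3 puts $X=\hat F(A_i+Q)$ in $A_i$. Inequality (11) gives $\hat F(B^l_i+R_l)=X$ for every $l$. Lemma 4 then makes every output $\hat F(p^l)$ in cell $i$ equal to $X$. The third event thus has probability $O(Ke^t\gamma^2)$, and $\mathbb P(\mathcal B)=O(\gamma^{1/2})$.

Let $Z$ count the cells $i$ for which
$$T(A_i)\le t\quad\text{and}\quad T(H_j)>T(A_i)+2\tau\ \text{ for all }j\ne i.$$
Outside $\mathcal B$, such a cell has $T(B^l_i)\le T(A_i)+\tau$. Any other cell with $T(B^l_j)\le T(B^l_i)$ would have $T(H_j)\le T(A_i)+2\tau$, which is excluded. Hence every participant chooses cell $i$, and they all choose the same slot. So outside $\mathcal B$, the count $Z$ is at most the indicator of agreement.

Independence and $1\le|H|\le m$ give
$$\mathbb EZ\ge\sum_i\int_0^t|A_i|e^{-|H|z-2m\tau}\,dz\ge e^{-2m\tau}(1-e^{-t})\frac{|A|}{|H|}.$$
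Moreover $Z\le\sum_i\mathbf 1\{T(A_i)\le t\}$, so $\mathbb EZ^2\le t+t^2$. By Cauchy–Schwarz,
$$a_{\hat F}(\mathbf p)\ge\mathbb EZ-\sqrt{(t+t^2)\mathbb P(\mathcal B)}\ge J(\mathbf p)-O\big(\gamma^{1/4}\log(1/\gamma)\big).\qquad\square$$

## 6 The boundary of uniform optimality

### 6.1 Each hypothesis is needed

**Proposition 8.** *The upper bound in (4) fails if it is required for every labeling, if supports may fill the alphabet, if heavy atoms are allowed, or if the constant two in (1) is replaced by any larger constant.*

*Proof.* Split $p=f(p)+g(p)$, where $f_i$ and $g_i$ are nonnegative nondecreasing functions of $p_i$. A first stage returns label $i$ with probability $f_i(p)$ and otherwise passes. After a pass, return $G(g(p))$ using independent clocks. This sampler is exact. By (3), the second stage contributes at most $\|g(p)-g(q)\|_1$ to disagreement. Since
$$\|f(p)-f(q)\|_1+\|g(p)-g(q)\|_1=2d_{\rm TV}(p,q),$$
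the sampler is $0$-optimal whenever the first-stage results differ with probability at most $\|f(p)-f(q)\|_1$.

*Exceptional labelings and full supports.* Fix a distribution $r$ and let $f(p)=p\wedge r$. Draw shared variables $I\sim r$ and $U$ uniform, and return $I$ if $Ur_I<p_I$. This sampler is $0$-optimal and has $a_F(r,q)=1-d_{\rm TV}(r,q)$. Let $r$ be uniform on three equal large groups, and let $q$ spread masses $0,1/3,2/3$ uniformly over them. Then $a_F=2/3$, while $a_G=7/12$. If the groups fill the alphabet, the sampler is label-blind.

*Heavy atoms.* Let $f_i(p)=(p_i-1/2)_+$, and return $i$ if $U<f_i(p)$. At most one label qualifies. This sampler is label-blind and $0$-optimal. On $(3/4,1/4,0)$ and $(3/4,0,1/4)$ it has agreement $5/8$, while $a_G=3/5$.

*Larger constants.* Let $f_i(p)=\min(p_i,\theta)$, and return $G(f(p))$ if $U<|f(p)|$. The decision to pass adds at most $d_{\rm TV}(p,q)$ to disagreement, so this label-blind sampler has constant three. Let $p$ and $q$ share half their mass in atoms of size $\theta$. Give them disjoint remaining halves with atoms of size $\eta$. As $\theta/\eta\to0$, agreement tends to $1/2$, while $a_G=1/3$. Use this sampler with probability $\varepsilon$ and $G$ otherwise. The mixture has constant $2+\varepsilon$ and gains almost $\varepsilon/6$ on arbitrarily diffuse pairs. □

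### 6.2 Unnormalized weights

The countable examples of Anonymous (2027) use an absolute scale to let a label's clock change with its weight. An absolute scale is also present whenever a sampler receives unnormalized weights, as in hashing. For label-blind samplers in that setting, changing clocks are the only freedom, and they never improve on Gumbel sampling.

**Theorem 9 (Exact representation).** *Let $F$ be a label-blind sampler of nonzero finitely supported weight vectors on $\mathbb N$, with $\mathbb P(F(x)=i)=x_i/|x|$. Suppose that setting a nonwinning weight to zero almost surely preserves the output. On every finite list of inputs, $F(x)=\operatorname{argmin}_iT_i(x_i)$ almost surely. Given a latent variable, the processes $T_i$ are independent and identically distributed, with $T_i(w)\sim\operatorname{Exp}(w)$. Consequently $a_F\le a_G$ on every list, and $G$ has no larger expected distance than $F$ on every pair and in every pseudometric.*

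The deletion hypothesis follows from the usual guarantee $a_F(x,y)\ge|x\wedge y|/|x\vee y|$.

*Proof.* Say that $(i,w)$ beats $(j,w')$ if $F(we_i+w'e_j)=i$. Repeated deletion shows that the winner of any input beats every other entry. Applied to triples, this makes comparisons among distinct labels transitive.

Reserve an infinite set of reference labels, leaving infinitely many others, including the given supports. Let $V_i(w)$ be the limiting fraction of unit-weight reference labels beaten by $(i,w)$. The limit exists by exchangeability. If $V_i(w)>V_j(w')$, some reference label lies between the two entries, so $(i,w)$ beats $(j,w')$.

Restrict $w$ to the given positive weights together with $1$. By de Finetti's theorem, the vectors $V_i(\cdot)$ are independent and identically distributed given a latent variable $\xi$. The order on unit-weight labels is uniformly random. Hence the $V_i(1)$ are independent and uniform, and they remain so given $\xi$.

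Put $\Gamma(v)=\mathbb P(V_i(w)<v\mid\xi)$. Let a unit-weight label face $j$ labels of weight $w$ and $r$ further unit-weight labels. Exactness gives
$$\int_0^1\mathbb E[\Gamma(v)^j]\,v^r\,dv=\frac1{1+jw+r}\qquad(r=0,1,2,\dots).$$
Moments determine a bounded function on $[0,1]$ almost everywhere, so $\mathbb E\Gamma(v)^j=v^{jw}$. The cases $j=1,2$ force $\Gamma(v)=v^w$. Set $T_i(w)=-\log V_i(w)$ and apply Lemma 6 given $\xi$. □

## 7 Limitations

The exponent in Theorem 1 is small and has not been optimized. We do not know whether the factor $\log^2n$ in (5) is needed. Peaked next-token distributions fall under Theorem 9 but not Theorem 1. Neither theorem excludes gains from a labeling chosen to reflect the metric. We also do not determine whether (1) can be dropped for two participants when agreement is required to depend only on the law of their likelihood ratio.

## 8 Conclusion

The optimal constant in correlated sampling constrains a sampler far beyond its worst inputs. On diffuse distributions it forces a race of exponential clocks that are nearly monotone in the weights. Weighted MinHash attains the least agreement that such clocks allow. Shared Gumbel sampling attains the most, and it also minimizes the expected distance between outputs in every bounded metric. For label-blind samplers of densities, it is exactly the best worst-case optimal rule on every input.

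## A From independent labels to most permutations

Identify the union of the supports with slots $1,\dots,n$, where $n\le m\kappa N\le N/2$. Keep every label $L_s$ that is unshared among these slots. Give the remaining slots distinct uniformly random labels among those not kept. By symmetry the result is a uniform injection, which we extend to a uniform permutation $\pi$.

The shared slots have expected $p^l$-mass at most $n/N$. By (1) and exactness, $F^\pi(p^l)=\hat F(p^l)$ except with probability $O(m\kappa)$. The bounds proved for $\hat F$ therefore hold for the averages over $\pi$.

Let $f(\pi)$ be the agreement in (4) or the expected distance in (5). Put $\sigma=\sum_lp^l$ and
$$\Delta(\pi,\pi')=\sum_{s:\,\pi(s)\ne\pi'(s)}\sigma_s.$$
By (1), $|f(\pi)-f(\pi')|\le2\Delta(\pi,\pi')+m\kappa$. The function $\tilde f(\pi)=\min_{\pi'}\{f(\pi')+2\Delta(\pi,\pi')\}$ is thus within $m\kappa$ of $f$, and it is $2$-Lipschitz for $\Delta$.

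Reveal $\pi(1),\dots,\pi(n)$ in order. The conditional laws given two values of $\pi(s)$ can be coupled by transposing position $s$ with a uniform later position in $[N]$. The $s$th martingale increment of $\tilde f$ is therefore at most $2(\sigma_s+2m/N)$ in absolute value. The squares of these bounds sum to at most $24m^2\kappa$. Azuma's inequality gives
$$\mathbb P\big(|\tilde f-\mathbb E\tilde f|>\kappa^{1/4}\big)\le2\exp\Big(-\frac1{48m^2\sqrt\kappa}\Big).$$
A union bound over the two choices of $f$ completes the proof of Theorem 1.

## B The continuous limit

Both $F$ and $G$ are $0$-optimal, so every quantity in Corollary 2 is continuous in total variation. It suffices to treat densities that are constant on finitely many dyadic cubes and vanish elsewhere.

Subdivide their supports into $n$ congruent dyadic cubes, and add further cubes to obtain an alphabet of $N=n^2$ cubes. Run $F$ on densities constant on these cubes and record only the output cube. This is a label-blind, $0$-optimal exact sampler on $[N]$. The given inputs are $O(1/n)$-diffuse, so the errors in (4) and (5) tend to zero under refinement.

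For these inputs, continuous Gumbel sampling chooses its cube by the discrete race, and two of its outputs in the same cube coincide. Neither $a_G$ nor $J$ changes under refinement. For $F$, the probability that all outputs lie in one cube decreases to the probability that they are equal. This proves the agreement bounds.

For the distance bound, rescale $d$ to take values in $[0,1]$ and apply (5) to the distances between cube centers. Uniform continuity on the compact supports gives the limit. This proves Corollary 2.
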